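# The Sun–Xin uniqueness theorem for underdetermined blind source separation: a correction and a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the blind separation of $m+1$ nonnegative sources from $m\ge3$ linear mixtures under the hypotheses of Sun and Xin: every source has a stand-alone peak, at most $m-1$ sources are active at a time, and one column of the mixing matrix is a positive combination of the other $m$, which are independent. Their theorem asserts that the separation is unique up to scaling and permutation. We show that, among factorizations satisfying these hypotheses, the assertion is true for $m=3$ and false for every $m\ge4$. One minimum-ratio formula describes all such factorizations and shows that the mixing matrix determines the sources. It yields uniqueness for $m=3$, for generic source values, and under a condition on the zero pattern of the sources. No weaker condition on the zero pattern suffices.

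**Key words.** blind separation, underdetermined mixtures, nonnegative sources, uniqueness, ratio test

## 1. Introduction

This paper concerns the unique solvability of underdetermined blind source separation (uBSS) when there is one more source than there are mixtures. The model is

$$X=AS, \tag{1.1}$$

where $X\in\mathbb R^{m\times p}$ holds $p$ samples of $m\ge3$ mixtures. The mixing matrix $A\in\mathbb R^{m\times(m+1)}$ and the source matrix $S=(s_{i,k})\in\mathbb R^{(m+1)\times p}$ are unknown and nonnegative. Superscripts denote columns.

Naanaa and Nuzillard [9] treated the determined case by assuming that each source has a stand-alone peak. The columns of $A$ then span the edges of the cone generated by the data; see also Donoho and Stodden [4]. In uBSS a column of $A$ may lie inside this cone. Sun and Xin [11, Theorem 3.1] stated that the factorization remains unique if there is exactly one such column and at most $m-1$ sources overlap. Their proof compares representations of a data point case by case, and locates the interior column as an intersection of hyperplanes.

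The closest later result known to us is that of Nadisic, Vandaele, Cohen, and Gillis [10, Theorem 2], who allow several interior columns. In the present setting, their short argument identifies $A$ when no column of $A$ is a nonnegative combination of $m-1$ other data columns. They also obtain almost sure uniqueness of $A$ for random sources. Their hypothesis does not follow from those of [11], even for $m=3$, and their theorem does not address the uniqueness of $S$. For sources of arbitrary sign, Georgiev, Theis, and Cichocki [6] and Garfinkle and Hillar [5] prove identifiability from sufficiently rich samples, which [11] does not assume.

**As stated, the theorem of [11] is false for every $m\ge4$** (Example 1), so it has to be corrected before it can be proved. Under its original hypotheses we prove the whole statement for $m=3$. For every $m$, under the same hypotheses, we prove that the $m$ outer columns of $A$ are unique and that $A$ determines $S$, and we characterize the possible interior columns exactly. Full uniqueness follows for generic source values, and also under an optimal condition on the zero pattern of $S$.

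The proof writes down the sources instead of comparing representations. The formula it uses is the minimum-ratio test of the simplex method [1], and its first step is the cone argument of [4, 9]. The interior column is then handled by one observation: a ratio is least where its numerator is least and its denominator is greatest.

Section 2 gives the hypotheses and two examples. Section 3 proves the corrected theorem and the optimality of the added condition. Section 4 turns the proof into a recovery method, and section 5 concludes.

## 2. Source conditions and counterexamples

The hypotheses of [11] are the following. The first combines a maximum overlap condition (MOC) with the Naanaa–Nuzillard assumption (NNA). The second is the one column degenerate condition.

**Assumption MOC-NNA.** Every column of $S$ has at most $m-1$ nonzero entries, that is, at least two zeros (MOC). For every $i\le m+1$, some column of $S$ has its only nonzero entry in row $i$ (NNA).

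**Assumption OCDC.** After reordering, $A^1,\dots,A^m$ are linearly independent and $A^{m+1}=\sum_{i=1}^m\lambda_iA^i$ with all $\lambda_i>0$. The column $A^{m+1}$ is called *degenerate*.

A nonnegative factorization (1.1) is *admissible* if it satisfies both assumptions. It is *unique* if every admissible factorization of $X$ agrees with it up to positive scaling and permutation. We write $e_i$ for the standard unit vectors and $\mathbf 1=e_1+\dots+e_m$.

*Example 1.* Let $m\ge4$, $b=(2,2,1,\dots,1)^T$, and $X=[I,\mathbf 1,b]$. Both $[I,\mathbf 1]$ and $[I,b]$ satisfy OCDC and consist of columns of $X$. Each represents the remaining column of $X$ with at most $m-1$ terms:

$$b=\mathbf 1+e_1+e_2,\qquad \mathbf 1=\tfrac12\,(b+e_3+\dots+e_m).$$

Thus $X$ has two admissible factorizations. They are inequivalent, because $b$ is not a multiple of any column of $[I,\mathbf 1]$.

The example shows where the argument of [11] is incomplete. The hyperplanes intersected there are spanned by $A^{m+1}$ and $m-2$ other columns of $A$, and the data need not determine them. It is not even enough that each hyperplane contain an interior data point off the ray of $A^{m+1}$. Indeed, append $\mathbf 1+e_3$ and $\mathbf 1+e_4$ to $X$. Both factorizations extend admissibly, and each hyperplane $x_i=x_j$ now contains $b$ or one of the new columns.

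*Example 2.* Let $m=3$ and $X=[I,\mathbf 1,e_2+e_3]$, which has an admissible factorization with $A=[I,\mathbf 1]$. Since $\mathbf 1=e_1+(e_2+e_3)$, the matrix $[I,e_2+e_3]$ also gives MOC-NNA sources, although it violates OCDC. Hence OCDC must be required of competing factorizations too. The same identity shows that the deterministic hypothesis of [10] fails here.

## 3. Unique separation

### 3.1. Silent sources

Fix an admissible factorization, and write all vectors of $\mathbb R^m$ in the basis $\lambda_1A^1,\dots,\lambda_mA^m$. Then $A^{m+1}=\mathbf 1$, and $X^k$ has coordinates

$$X^k_i=s_{m+1,k}+s_{i,k}/\lambda_i,\qquad i=1,\dots,m. \tag{3.1}$$

Call $X^k$ *interior* if all its coordinates are positive. By MOC, this happens exactly when $s_{m+1,k}>0$. For an interior column, define its *silent set*

$$Z_k=\{i\le m:\ s_{i,k}=0\}.$$

MOC gives $|Z_k|\ge2$, and by (3.1), $Z_k$ is the set of indices at which $X^k$ is least. A stand-alone peak of source $m+1$ has silent set $\{1,\dots,m\}$.

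The following silence condition depends only on the zero pattern of $S$. It is used only in case (c) of the theorem.

**Assumption SC.** Every nonempty $J\subset\{1,\dots,m\}$ that is disjoint from some silent set meets another silent set in exactly one index.

For example, SC holds if the two-element silent sets are the edges of a connected graph on $\{1,\dots,m\}$, since some edge must leave $J$. In particular, it holds if each cone spanned by $A^{m+1}$ and $m-2$ other columns of $A$ has a data point in its relative interior. This is a precise form of the geometric picture in [11].

### 3.2. The main result

**Theorem 3.1.** *Let $m\ge3$, and let $X=AS$ satisfy OCDC and MOC-NNA.*

1. *All admissible factorizations of $X$ have the same nondegenerate columns, up to scaling and permutation. In each of them the mixing matrix determines the source matrix.*

2. *Up to scaling, their degenerate columns are exactly the interior columns $b$ of $X$ such that*
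$$\min_i\, x_i/b_i\ \text{ is attained at least twice, for every interior column } x \text{ of } X. \tag{3.2}$$

3. *The factorization is unique in each of the following cases:*

   (a) *$m=3$;*

   (b) *no interior column $X^k$ has $s_{i,k}/\lambda_i=s_{j,k}/\lambda_j>0$ with $i<j\le m$;*

   (c) *$S$ satisfies SC.*

For fixed $A$ and a fixed zero pattern of $S$, condition (b) excludes only finitely many hyperplanes in the space of nonzero entries. It therefore holds for almost all source values.

*Proof.* Let $X=A'S'$ be admissible. By NNA and OCDC, the columns of $X$ generate the same cone as the $m$ independent nondegenerate columns of $A'$. Those columns therefore span the edges of this cone, which depends only on $X$. After scaling and permutation, $A'=[I,b]$ with all $b_i>0$, and by NNA we may take $b$ to be a column of $X$.

The solutions $s$ of $A's=x$ are the vectors $(x-tb,\,t)$. If such a vector is nonnegative and has at least two zeros, then $x-tb$ is nonnegative and has a zero. This forces

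$$s=(x-tb,\ t),\qquad t=\min_i\, x_i/b_i, \tag{3.3}$$

which proves part 1.

Now let $b$ be any interior column of $X$. Formula (3.3) gives a nonnegative vector $s$ for each column $x$ of $X$. If $x$ is not interior, then $s=(x,0)$ has at least two zeros. If $x$ is interior, then $t>0$, and the zeros of $s$ are the indices attaining the minimum. So MOC is equivalent to (3.2). NNA is automatic, since $X$ contains positive multiples of $e_1,\dots,e_m,b$, and (3.3) assigns them stand-alone peaks. This proves part 2.

Suppose the factorization is not unique. By parts 1 and 2, some interior column $b=X^\ell$ satisfies (3.2) and is not a multiple of $\mathbf 1$. Let $J$ be the set of indices at which $b$ is greatest, so that $J\cap Z_\ell=\emptyset$. For every interior column $x=X^k$,

$$\frac{x_i}{b_i}\ \ge\ \frac{\min_j x_j}{\max_j b_j},\qquad\text{with equality exactly when } i\in Z_k\cap J.$$

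Hence (3.2) gives $|Z_k\cap J|\ne1$ for every silent set $Z_k$, so (c) fails. Taking $Z_k=\{1,\dots,m\}$ gives $|J|\ge2$, so (b) fails at column $\ell$, by (3.1). Finally, $m\ge|J|+|Z_\ell|\ge4$, so (a) fails. ∎

### 3.3. Optimality of the silence condition

SC is the weakest condition on the zero pattern that guarantees uniqueness.

**Proposition 3.2.** *Let $A$ satisfy OCDC, and let $S$ satisfy MOC-NNA but not SC. There is a nonnegative $\tilde S$ with the same zero pattern as $S$ such that the factorization $A\tilde S$ is not unique.*

*Proof.* Choose a nonempty $J$ that is disjoint from some $Z_\ell$ and meets no silent set in exactly one index. As above, $|J|\ge2$. Put $\tilde s_{i,\ell}=3\lambda_i$ for $i\in J$. Replace every other nonzero entry of $S$ by $\lambda_i$ in row $i\le m$, and by $1$ in row $m+1$.

Let $b$ be column $\ell$ of $A\tilde S$. By (3.1), it equals $4$ on $J$, $1$ on $Z_\ell$, and $2$ elsewhere. Any other interior column $x$, with index $k$, equals $1$ on $Z_k$ and $2$ elsewhere.

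If $Z_k$ meets $J$, the least ratio $x_i/b_i$ is $1/4$, attained on $Z_k\cap J$ and hence at least twice. Otherwise the least ratio is $1/2$, attained on all of $J$. For $x=b$ all the ratios are equal. Thus $b$ satisfies (3.2) and is not a multiple of $\mathbf 1$, and part 2 of Theorem 3.1 gives a second factorization. ∎

## 4. Recovery by the ratio test

For noiseless data having an admissible factorization, Theorem 3.1 gives all admissible factorizations in three steps.

1. Find the $m$ edges of the data cone, as in [9], and express the data in a basis of edge vectors. The ratios $x_i/b_i$ do not depend on the lengths chosen for these vectors.
2. Keep the interior columns $b$ that satisfy (3.2). This takes $O(mp^2)$ arithmetic operations and comparisons. The factorization is unique exactly when the columns kept are all proportional.
3. For each such $b$, read off the sources from (3.3).

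*Remarks.*

i. In [11] the sources are computed by $\ell_1$ minimization, whose success is supported numerically. Formula (3.3) shows when it succeeds. If $X^k=\sum_{i\le m}y_iA^i$ is interior, the nonnegative solutions of $As=X^k$ are $(y-t\lambda,\,t)$ with $0\le t\le\min_i y_i/\lambda_i$, and $S^k$ is the one with the largest $t$. Their $\ell_1$ norm is $\sum_i y_i+t\,(1-\sum_i\lambda_i)$. So $S^k$ is the only minimizer among them exactly when $\sum_i\lambda_i>1$. By the strict triangle inequality, this holds if the columns of $A$ have unit Euclidean length.

ii. The conditions above have counterparts in other subjects. After taking logarithms, (3.2) says that the interior data lie on a tropical hyperplane [2] with apex $\log b$. The connected graph in section 3.1 is analogous to the linkage trees used to determine such a hyperplane from points on it [7, 8]. A set that meets no member of a given family in exactly one element is called a stopping set in coding theory [3]. No result from these works is used in the proofs.

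## 5. Concluding remarks

Among factorizations satisfying OCDC and MOC-NNA, the only ambiguity beyond scaling and permutation is the choice of the degenerate column, and (3.2) lists the possible choices. There is one choice when $m=3$. When $m\ge4$ there can be more, so the statement in [11] needs an additional hypothesis. Generic source values suffice, and so does SC, which is optimal among conditions on the zero pattern. We have not treated noisy data or more than one degenerate column.

## References

[1] G. B. Dantzig, *Linear Programming and Extensions*, Princeton University Press, Princeton, NJ, 1963.

[2] M. Develin and B. Sturmfels, *Tropical convexity*, Doc. Math., 9 (2004), pp. 1–27.

[3] C. Di, D. Proietti, I. E. Telatar, T. J. Richardson, and R. L. Urbanke, *Finite-length analysis of low-density parity-check codes on the binary erasure channel*, IEEE Trans. Inform. Theory, 48 (2002), pp. 1570–1579.

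[4] D. Donoho and V. Stodden, *When does non-negative matrix factorization give a correct decomposition into parts?*, in Advances in Neural Information Processing Systems 16, MIT Press, 2004.

[5] C. J. Garfinkle and C. J. Hillar, *On the uniqueness and stability of dictionaries for sparse representation of noisy signals*, arXiv:1606.06997.

[6] P. Georgiev, F. Theis, and A. Cichocki, *Sparse component analysis and blind source separation of underdetermined mixtures*, IEEE Trans. Neural Networks, 16 (2005), pp. 992–996.

[7] D. Johnson, *Determining tropical hypersurfaces*, arXiv:1509.05815.

[8] J. Richter-Gebert, B. Sturmfels, and T. Theobald, *First steps in tropical geometry*, in Idempotent Mathematics and Mathematical Physics, Contemp. Math. 377, AMS, 2005, pp. 289–317.

[9] W. Naanaa and J.-M. Nuzillard, *Blind source separation of positive and partially correlated data*, Signal Process., 85 (2005), pp. 1711–1722.

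[10] N. Nadisic, A. Vandaele, J. E. Cohen, and N. Gillis, *Sparse separable nonnegative matrix factorization*, in Proceedings of ECML PKDD 2020; arXiv:2006.07553.

[11] Y. Sun and J. Xin, *Underdetermined sparse blind source separation of nonnegative and partially overlapped data*, SIAM J. Sci. Comput., 33 (2011), pp. 2063–2094.
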